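# Identifying Diffeomorphic Dynamics from a Single Demonstration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable motion can be learnt by bending a latent curve onto one demonstration with a composition of Gaussian locally weighted translations. The data constrain this map along a curve, whereas the control law uses it everywhere. This article asks when the demonstration determines the map. For a class of latent curves containing lines, orbits of stable linear systems and Chebyshev embeddings, we prove that it does exactly when the latent curve lies in no hyperplane. An arbitrarily short arc without time stamps then determines the number of layers and every parameter, among networks of all depths and widths. No genericity assumption is needed. The Laplacian latent space of Gupta, Nayak and Billard, built from $n+1$ copies of the demonstration, fails this criterion in every dimension $n\ge2$. Its quasi-linear modes can meet it if and only if at least $2n$ copies are used. With $N$ samples, the condition number of the identification then has exact order $N^{n-1}$, and a linear change of latent coordinates makes it bounded.

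## I. Introduction

Learning from demonstration is most attractive when one demonstration is enough. A common approach encodes the motion as a dynamical system (DS), obtained by transporting a simple stable DS through a diffeomorphism. Gupta, Nayak and Billard [1] build a nearly straight latent curve from the eigenvectors of a graph Laplacian. They map it onto the demonstration by fast diffeomorphic matching (FDM) [2], which composes between 50 and 750 Gaussian translations in their spiral experiments.

Stability holds by construction in this approach. Generalisation is a separate matter, since a perturbed robot follows the learnt field where no data were given. Suppose that a demonstration is produced exactly by such a model. *Can another model, possibly of another depth and run at another speed, trace the same path and behave differently elsewhere?*

This paper shows that the answer depends only on the latent curve. If the curve lies in a hyperplane, every network of positive depth has a continuum of such competitors. Otherwise no network has any. The small departure of the Laplacian embedding from a straight line, treated in [1] as a vanishing error, is therefore what makes identification possible. We determine how many copies of the demonstration are needed to exploit it, and how sensitive the result is to noise.

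Section II discusses earlier work and Section III defines the models. Section IV proves the identification criterion, and Section V applies it to the learnt DS and to finite samples. Section VI treats the Laplacian latent space. Section VII concludes, and the longer proofs are in the appendices.

## II. Background & Related Work

Diffeomorphisms are used to learn stable motions in [2]–[4]. FDM [2] starts from a straight segment. Laplacian latent spaces appear in [1] and [5], from which we take the graph, its block decomposition and the Chebyshev form of its eigenvectors. These works address stability and accuracy of reproduction. To our knowledge, uniqueness of the fitted diffeomorphism has not been studied.

A linear DS is determined by one timed trajectory exactly when the trajectory lies in no proper subspace [6]. Our criterion is a counterpart for a nonlinear class with arbitrarily many parameters. Shumaylov et al. [7] characterise recovery from one trajectory among all continuous or all analytic vector fields. In the continuous class it requires topological transitivity, which a point-to-point motion does not have.

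The closest results concern identifiability of neural networks. Shallow Gaussian networks are treated in [8]. Fefferman [9] identified generic deep tanh networks through the singularities of their analytic continuation, and Vlačić and Bölcskei [10] removed the genericity conditions. Recent work covers generic polynomial residual networks [11] and ReLU networks [12]. All these results start from the input–output function. Here only the image of one curve is given, and it is not known which input produced which point. Our maps are also entire, so they have no singularities to use.

Our main tool is Ax's theorem on exponentials [13]. The differential forms in Section IV come from its proof, and their use with derivations is standard in the theory of exponential fields [14]. The passage to finitely many samples follows the dimension count of Sontag [15].

This article contributes:

1. A proof that an untimed arc determines the depth and all intermediate curves of a Gaussian network (Proposition 1).
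2. An exact criterion for identification, with a full description of the ambiguity of FDM when the criterion fails (Propositions 2 and 3).
3. Uniqueness of the learnt DS, and identification from finitely many points (Propositions 4 and 5).
4. The exact number of copies and the exact order of the condition number for the Laplacian latent space (Propositions 6 and 7).

## III. Problem Setup

Throughout, $n\ge2$. A *layer* is a map of $\mathbb R^n$ of the form

$$g(x)=x+\sum_{l=1}^{m}v_l\,e^{-\rho_l|x-p_l|^2},\tag{1}$$

where $m\ge1$, $v_l\ne0$, $\rho_l>0$, and the pairs $(\rho_l,p_l)$ are distinct. Each summand is a *unit*. A *network* of depth $M\ge0$ is a sequence of layers $g_1,\dots,g_M$. We denote it, and the map $g_M\circ\dots\circ g_1$, by $\psi$. Two networks are *equal* if they have the same depth and the same units in each layer.

An *FDM network* has one unit per layer. Wider layers include the Euler steps of landmark matching [16] with a Gaussian kernel. A layer is a diffeomorphism when $\sum_l|v_l|\sqrt{2\rho_l/e}<1$. We assume this only when discussing a DS.

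A *latent curve* is a map $\xi:\mathbb R\to\mathbb R^n$ such that:

1. Its coordinates are finite linear combinations of functions $t^ke^{\lambda t}$, with integers $k\ge0$ and $\lambda\in\mathbb C$.
2. Its image lies on no sphere. In particular, it is not constant.

Lines are latent curves. So are the non-constant orbits of asymptotically stable linear systems, since they are unbounded in backward time. A latent curve is *spanning* if it lies in no affine hyperplane.

A *model* is a pair $(\xi,\psi)$. Its intermediate curves and its *demonstration* are

$$\xi_0=\xi,\qquad \xi_j=g_j\circ\xi_{j-1},\qquad y=\xi_M.$$

Two demonstrations $y,\tilde y$ *overlap* if $y(I)\cap\tilde y(J)$ is infinite for some compact intervals $I,J$. Sharing an arc is enough, whatever the timing.

A model is *reduced* if $\xi_j\not\equiv\xi_{j-1}$ for all $j$ and, when $M\ge1$, the curves $\xi_0,\xi_1$ do not lie on a common line. Any model can be reduced by repeating two operations. A layer with $\xi_j\equiv\xi_{j-1}$ is deleted. If $\xi_0,\xi_1$ lie on a line, the first layer is deleted and $\xi$ is replaced by an affine parametrisation of that line. Both operations preserve existing overlaps and the affine hull of the latent curve.

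## IV. Recovering the Layers from a Single Demonstration

Let $\mathcal F$ be the field of germs of meromorphic functions at $t=0$. A germ is *real* if it is real on the real axis. For $z,w\in\mathcal F^n$ we write $|z|^2=\sum_a z_a^2$, and $z\wedge w=0$ means that $z_aw_b=z_bw_a$ for all $a,b$. Transcendence degrees and derivations are over $\mathbb C$.

**Ax's theorem** [13]. *Let $f_1,\dots,f_m$, with $m\ge1$, be holomorphic germs that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$.*

### A. Analysis of the exponents

The *exponent* of a unit in layer $j$ is the real germ

$$f=-\rho|\xi_{j-1}-p|^2+\rho|\xi_{j-1}(0)-p|^2,\tag{2}$$

which vanishes at $0$. Merging units with the same exponent and discarding zero coefficients gives

$$\xi_j=\xi_{j-1}+\sum_{f\in S_j}u_f\,e^f,\qquad u_f\in\mathbb R^n\setminus\{0\},\tag{3}$$

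for a finite set $S_j$. This set is non-empty in a reduced model.

Let $Q_0$ be the $\mathbb Q$-span of the functions $\lambda t$, for those $\lambda$ that occur in $\xi$. Define

$$Q_j=Q_{j-1}+\operatorname{span}_{\mathbb Q}S_j\quad(j\ge1),\qquad F_j=\mathbb C\big(t,\ e^f:f\in Q_j\big)\quad(j\ge0),$$

and $F_{-1}=\mathbb C(t)$. By induction, $\xi_j\in F_j^n$ and $Q_j\subset F_{j-1}$, and $F_j$ is closed under differentiation and complex conjugation.

**Lemma 1.** *In any model, if $f_1,\dots,f_m$ is a basis of $Q_j$, then $t,e^{f_1},\dots,e^{f_m}$ is a transcendence basis of $F_j$. The functions $e^f$, $f\in Q_j$, are linearly independent over $\mathbb C$. For $j\ge1$, exponentials taken from distinct cosets of $Q_{j-1}$ are linearly independent over $F_{j-1}$.*

*Proof.* The field $F_j$ is algebraic over the field generated by the $m+1$ listed elements. It contains $t$ and the $f_i$, so its transcendence degree is at least $m+1$ by Ax's theorem (trivially if $m=0$). For the other claims, choose the basis to extend one of $Q_{j-1}$ when $j\ge1$. Any finitely many $e^f$ are Laurent monomials in the $e^{f_i/q}$ for some integer $q$, and these elements are algebraically independent over $\mathbb C(t)$. ∎

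The exponents within a layer can satisfy rational relations, and these can involve earlier layers. The positivity of $\rho$ nevertheless separates each layer from its predecessors.

**Lemma 2.** *In a reduced model, for $1\le j\le M$, there is a $\mathbb Q$-linear map $\deg:Q_j\to\mathbb R$ that has kernel $Q_{j-1}$ and is positive on $S_j$. Assigning degree $\deg f$ to $F_{j-1}e^f$ makes*

$$R_j=F_{j-1}[e^f:f\in Q_j]$$

*a graded ring with degree-zero part $F_{j-1}$. Moreover:*

*(a) If $z\in R_j^n$ is real and $|z|^2\in F_{j-1}$, then $z\in F_{j-1}^n$.*

*(b) Every polynomial vanishing on $\xi_j$ vanishes on $\xi_{j-1}$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *In a reduced model, no $\xi_j$ with $j\ge1$ lies on an algebraic curve in $\mathbb C^n$.*

*Proof.* Suppose that $\xi_j$ lies on such a curve $\Gamma$. By analyticity we may take $\Gamma$ irreducible. By Lemma 2(b), $\Gamma$ contains $\xi_0$ and $\xi_1$.

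The elements of $S_1$ have distinct degrees. Otherwise two of them differ by a non-zero $\lambda t\in Q_0$, so that $t\in\mathbb C(\xi_0)$. This field has transcendence degree one, so the coordinates of $\xi_0$ are algebraic over $\mathbb C(t)$. Being entire, they are polynomials. Then $Q_0=0$, a contradiction.

Let $f\in S_1$ have least degree, and let the polynomial $P$ vanish on $\Gamma$. By Taylor's formula, the component of $P(\xi_1)=0$ of degree $\deg f$ is $(u_f\cdot\nabla P)(\xi_0)\,e^f$. Thus $u_f$ is tangent to $\Gamma$ at every smooth point visited by $\xi_0$. It follows that $\xi_0'\wedge u_f=0$, so $\Gamma$ is a line. This line contains $\xi_0$ and $\xi_1$, which is impossible in a reduced model. ∎

### B. Removing the timing

The main difficulty is the unknown change of time between two demonstrations. We use Ax's theorem to reduce it to an infinitesimal statement: varying the amplitudes at rational rates cannot slide a demonstration along itself.

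**Lemma 4.** *Consider a reduced model and a linear map $c:Q_M\to\mathbb Q$. Let $\delta:F_M\to\mathcal F$ be a derivation with*

$$\delta t=0,\qquad \delta(e^f)=\big(\delta f+c(f)\big)e^f\quad(f\in Q_M).\tag{4}$$

*If $\delta y\wedge y'=0$, then $c$ vanishes on $S_1,\dots,S_M$.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *Two reduced models with overlapping demonstrations have the same depth $M$. On some open interval there is an analytic change of time $s$, with $s'\neq0$, such that*

$$\xi_j=\tilde\xi_j\circ s,\qquad j=0,\dots,M.$$

*After this change of time, the expansions (3) of the two models agree term by term.*

*Proof.* The set $\{(t,s)\in I\times J:y(t)=\tilde y(s)\}$ is compact, semianalytic and infinite, so it contains an analytic arc [17]. Neither demonstration is constant, by Lemma 3 or by the definition of a latent curve. A piece of the arc is therefore the graph of an analytic function $s$ with $s'\ne0$.

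Shift both times so that $s(0)=0$, and compose every germ attached to the second model with $s$. This is an automorphism of $\mathcal F$ that respects exponentials and real germs. We now have $y=\tilde y$. Write $Q,F$ and $\tilde Q,\tilde F$ for the last spaces and fields of the two models, and put $W=Q\cap\tilde Q$.

*Step 1: all exponents lie in $W$.* We work in the $\mathcal F$-vector space of Kähler differentials of $\mathcal F$ over $\mathbb C$. Its linear forms correspond to derivations. Elements of $\mathcal F$ are algebraically independent exactly when their differentials are linearly independent.

Let $V$ and $\tilde V$ be the spans of $dF$ and $d\tilde F$. By Lemma 1, and by Ax's theorem applied to the compositum of $F$ and $\tilde F$,

$$\dim V=\dim Q+1,\qquad \dim\tilde V=\dim\tilde Q+1,\qquad \dim(V+\tilde V)\ge\dim(Q+\tilde Q)+1.$$

Hence

$$\dim(V\cap\tilde V)\le\dim W+1.\tag{5}$$

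Put $\eta_f=e^{-f}d(e^f)-df$. This form is $\mathbb Q$-linear in $f$ and is annihilated by the derivation $d/dt$. Take a basis $f_1,\dots,f_m$ of $Q$ adapted to $Q_0\subset\dots\subset Q_M$. Since $Q_j\subset F_{j-1}$, the family $dt,\eta_{f_1},\dots,\eta_{f_m}$ arises from $dt,d(e^{f_1}),\dots,d(e^{f_m})$ by an invertible triangular change. It is therefore a basis of $V$.

The forms $\eta_f$ with $f\in W$ consequently span a subspace of $V\cap\tilde V$ of dimension $\dim W$. Choose a non-constant coordinate of $y$, say $y_1$. The form $dy_1$ lies in $V\cap\tilde V$, and it is outside that subspace because $y_1'\ne0$. By (5), these forms together span $V\cap\tilde V$. Expanding $dy_a$ in them and applying $d/dt$ gives

$$dy_a-\frac{y_a'}{y_1'}\,dy_1\in\operatorname{span}_{\mathcal F}\{\eta_f:f\in W\},\qquad a=1,\dots,n.\tag{6}$$

Let $c:Q\to\mathbb Q$ be any linear map vanishing on $W$. The linear form on $V$ with $dt\mapsto0$ and $\eta_f\mapsto c(f)$ defines a derivation $\delta$ satisfying (4). By (6), $\delta y\wedge y'=0$, so $c$ vanishes on every $S_j$ by Lemma 4. As $c$ was arbitrary, $S_j\subset W$. Exchanging the models gives $\tilde S_j\subset W$.

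*Step 2: the last layers agree.* Suppose that $\tilde M\ge1$. Put $\tilde S=\tilde S_{\tilde M}$ and

$$z=\tilde\xi_{\tilde M-1}=y-\sum_{f\in\tilde S}\tilde u_f e^f.\tag{7}$$

Each $f\in\tilde S$ is non-zero by Lemma 2, belongs to $Q$ by Step 1, and equals $-\rho|z-p|^2$ plus a constant.

If $M=0$, each such $f$ is $\lambda t$ with $\lambda$ real and non-zero. Then (7) extends $z$ to a real analytic curve on $\mathbb R$. The identity $\lambda t=-\rho|z-p|^2+\text{const}$ persists on $\mathbb R$, which is impossible because its right side is bounded above. Hence $M\ge1$.

Now $z$ is a real element of $R_M^n$, and $|z-p|^2\in F_{M-1}$ because $Q\subset F_{M-1}$. By Lemma 2(a), $z$ has degree zero. Comparing the parts of non-zero degree in (7) yields

$$\sum_{f\in S_M}u_fe^f=\sum_{f\in\tilde S,\ \deg f\ne0}\tilde u_fe^f.$$

By Lemma 1, $S_M\subset\tilde S$, with equal coefficients. Exchanging the models gives $S_M=\tilde S$, and therefore $\xi_{M-1}=\tilde\xi_{\tilde M-1}$.

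Removing the last layers leaves two reduced models with the same demonstration germ, so the argument can be repeated. We have shown that one depth cannot be zero while the other is positive. The depths are therefore equal. ∎

### C. Criterion for identification

We can now state the main result.

**Proposition 2.** *Let $(\xi,\psi)$ be any model.*

*(a) If $\xi$ is spanning, every model $(\tilde\xi,\tilde\psi)$ with an overlapping demonstration has the same network as $(\xi,\psi)$.*

*(b) If $\xi$ is not spanning and $M\ge1$, then $\psi$ belongs to a one-parameter family of distinct networks that give the same demonstration with the same timing.*

*Proof.* (a) We first show that a model with a spanning latent curve is reduced. Suppose that its first $j-1$ layers form a reduced model. By Lemma 2(b), $\xi_{j-1}$ lies in no sphere or hyperplane. Thus $1$, $|\xi_{j-1}|^2$ and the coordinates of $\xi_{j-1}$ are linearly independent, and the exponent (2) determines $(\rho,p)$. No units merge in (3), so $\xi_j\not\equiv\xi_{j-1}$ by Lemma 1. Also $\xi_0$ lies on no line. The claim follows by induction.

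Now reduce the second model and apply Proposition 1. Its latent curve shares an arc with $\xi$, so it is spanning. Reduction preserves the affine hull, so $\tilde\xi$ is spanning and the second model was already reduced. The expansions (3) agree term by term. Each exponent determines $(\rho,p)$, and its coefficient then determines $v$.

(b) Let $w$ be a unit normal to a hyperplane containing $\xi$. In one unit of the first layer, replace $p$ by $p+\varepsilon w$. This changes $|\xi-p|^2$ by a constant, which is compensated by rescaling $v$. For small $\varepsilon$ the resulting networks are distinct, and the invertibility condition is preserved if it held. ∎

**Remark 1.** Taking $\xi(t)=(t,t^2,\dots,t^n)$ shows that distinct networks define distinct maps. In other words, the layers (1) freely generate a free semigroup under composition.

For FDM networks, the ambiguity can be described completely.

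**Proposition 3.** *Let $(\xi,\psi)$ be a reduced FDM model with parameters $(v_j,p_j,\rho_j)$. Let $H_0$ be the affine hull of $\xi$, and put $H_j=H_0+\operatorname{span}(v_1,\dots,v_j)$. A reduced FDM model $(\xi,\tilde\psi)$ has an overlapping demonstration if and only if it has the same depth and, for all $j$,*

$$\tilde\rho_j=\rho_j,\qquad \tilde p_j-p_j\perp H_{j-1},\qquad \tilde v_j=v_j\,e^{\rho_j\left(\operatorname{dist}(\tilde p_j,H_{j-1})^2-\operatorname{dist}(p_j,H_{j-1})^2\right)}.$$

*These networks form a family of dimension $\sum_{j=1}^M(n-\dim H_{j-1})$.*

*Proof.* By the grading, an affine function vanishes on $\xi_j$ exactly when it vanishes on $\xi_{j-1}$ and its linear part annihilates $v_j$. Hence $H_j$ is the affine hull of $\xi_j$. The displayed conditions make $g_j$ and $\tilde g_j$ agree on $H_{j-1}$, so they are sufficient.

Conversely, Proposition 1 shows that $g_j$ and $\tilde g_j$ agree along $\xi_{j-1}$. Thus $\rho_j|x-p_j|^2-\tilde\rho_j|x-\tilde p_j|^2$ is constant on this curve. The curve lies on no sphere by Lemma 2(b), so $\tilde\rho_j=\rho_j$. The difference is then affine, hence constant on $H_{j-1}$. This gives the other two conditions. ∎

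## V. Identifying the Dynamical System

An invertible network $\psi$ and a latent DS $\dot x=G(x)$ define the learnt DS

$$\dot y=\frac{\partial\psi}{\partial x}\Big|_{\psi^{-1}(y)}\,G\big(\psi^{-1}(y)\big).\tag{8}$$

**Proposition 4.** *Consider two systems (8) with the same attractor and with latent fields $A(x-x^\star)$ and $\tilde A(x-\tilde x^\star)$, where $A,\tilde A$ are Hurwitz. Suppose that an orbit of the first, whose latent orbit is spanning, overlaps an orbit of the second. Then the networks are equal, and the two vector fields agree on $\mathbb R^n$ up to a positive constant factor.*

*Proof.* By Proposition 2, $\psi=\tilde\psi$, and hence $x^\star=\tilde x^\star$. By Proposition 1, the latent orbits satisfy $\xi=\tilde\xi\circ s$ on an interval. Differentiation gives

$$A(\xi-x^\star)=s'\,\tilde A(\xi-x^\star).$$

Thus $s'(t)$ is an eigenvalue of $\tilde A^{-1}A$, and by continuity it is a constant $\kappa$. As $\xi$ is spanning, $A=\kappa\tilde A$. Both matrices are Hurwitz, so $\kappa>0$. ∎

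**Remark 2.** The ambiguity in Proposition 2(b) changes the control law. Suppose that $G$ has a complete flow $\varphi_t$ whose Lipschitz constant tends to zero as $t\to\infty$. If $\psi$ and $\tilde\psi$ give the same field (8), then $h=\tilde\psi^{-1}\circ\psi$ commutes with the flow. Since $h-\mathrm{id}$ is bounded,

$$|h(x)-x|=\big|\varphi_t(h(\varphi_{-t}x))-\varphi_t(\varphi_{-t}x)\big|\longrightarrow0.$$

So the maps are equal, and by Remark 1 so are the networks.

When the size of the network is bounded, finitely many untimed points are enough.

**Proposition 5.** *Fix a spanning latent curve $\xi$ and a compact interval $I$. Consider networks with at most $U$ units in total, and put $r=(2n+1)U$.*

*(a) The number of points in $\psi(\xi(I))\cap\tilde\psi(\xi(I))$ is bounded uniformly over all pairs of distinct networks.*

*(b) For every $\psi$ and almost every $(t_1,\dots,t_{r+1})\in I^{r+1}$, no other network $\tilde\psi$ has all the points $\psi(\xi(t_i))$ on its path $\tilde\psi(\xi(I))$.*

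*Proof.* There are finitely many architectures, each with at most $r$ parameters. The map from parameters and $t\in I$ to $\psi(\xi(t))$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [17]. The intersections in (a) are finite by Proposition 2, and a definable family of finite sets has bounded cardinality.

For (b), consider the definable set of tuples $(\tilde\psi,t_1,\dots,t_{r+1})$ that violate the claim. Its fibre over each $\tilde\psi$ is finite, because $\psi\circ\xi$ is finite-to-one on $I$. The set therefore has dimension at most $r$. Its projection to $I^{r+1}$ also has dimension at most $r$, and so has measure zero. ∎

## VI. Choice of the Latent Space

### A. Number of copies

The graph of [1] consists of $K\ge3$ paths with $N\ge2$ nodes each, whose last nodes are joined in a cycle. We call the eigenvectors of its $K-1$ smallest non-zero Laplacian eigenvalues, counted with multiplicity, the *slow modes*. These are the modes that give a quasi-linear embedding. Put

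$$t_i=\frac{i-1/2}{N},\qquad \mu_m=2-2\cos\frac{2\pi m}{K}.$$

**Lemma 5.** *The slow modes have exactly $\lfloor K/2\rfloor$ distinct eigenvalues $2-2\cos(\omega_m/N)$, where $0<\omega_1<\dots<\omega_{\lfloor K/2\rfloor}<\pi$. On each path, a corresponding eigenvector is a multiple of $(\cos\omega_mt_i)_{i=1}^N$. For fixed $K$,*

$$\omega_m=\frac\pi2-\frac{\pi}{4N}\Big(\frac2{\mu_m}-1\Big)+O(N^{-2}).\tag{9}$$

*Proof.* Diagonalising the cycle splits the Laplacian into the blocks $L_P+\mu_me_Ne_N^\top$, $m=0,\dots,K-1$, where $L_P$ is the Laplacian of a path. Every eigenvector of such a block has non-zero last entry. Its least eigenvalue is therefore strictly increasing in $\mu$.

By interlacing, this eigenvalue stays below the second eigenvalue $2-2\cos(\pi/N)$ of $L_P$, while all other eigenvalues of the block are at least that number. The slow modes thus come from the least eigenvalues of the blocks with $m\ne0$. The corresponding $\mu_m$ take $\lfloor K/2\rfloor$ values.

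The first $N-1$ rows of the eigenvalue equation give the entries $\cos\omega t_i$. The last row gives $\cos\omega t_{N+1}=(1-\mu)\cos\omega t_N$, that is,

$$\cot\omega=\Big(\frac2\mu-1\Big)\tan\frac{\omega}{2N}.$$

The right side is $O(1/N)$, and expansion at $\pi/2$ yields (9). ∎

Choosing $n$ slow modes and applying an affine alignment gives samples of the *Chebyshev curve*

$$\xi^N(t)=b_N+B_N\big(\cos\omega_{m_1}t,\dots,\cos\omega_{m_n}t\big)^\top,\tag{10}$$

with $B_N$ invertible. If $\omega$ is the largest frequency present, then $|\xi^N-p|^2$ contains $\cos2\omega t$ with a positive coefficient. So (10) lies on no sphere and is a latent curve.

**Proposition 6.** *With $K=n+1$ copies, as in [1], the Chebyshev curve has an affine hull of dimension $\lceil n/2\rceil<n$, and no network of positive depth is determined by its demonstration. Slow modes can be chosen so that every network is determined if and only if $K\ge2n$.*

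*Proof.* Cosines of distinct positive frequencies are linearly independent modulo constants. The dimension of the affine hull is therefore the number of distinct frequencies in (10). Apply Lemma 5 and Proposition 2. ∎

If the affine hull has codimension $k$ and $M\ge k$, the family in Proposition 3 has dimension at least $k(k+1)/2$. Equality holds for generic amplitudes. Table I lists the values in the dimensions used in [1].

**Table I.** Dimension of the family of FDM networks sharing a demonstration (generic amplitudes, $M\ge n-1$).

| Latent curve | $n=2$ | $n=3$ | $n=7$ |
|---|---|---|---|
| Straight line [2] | 1 | 3 | 21 |
| Chebyshev, $K=n+1$ [1] | 1 | 1 | 6 |
| Chebyshev, $K\ge2n$, distinct frequencies | 0 | 0 | 0 |

### B. Sensitivity to noise

Fix $K\ge2n$ and use the frequencies $\omega_1,\dots,\omega_n$ in (10). Assume that $b_N$ converges and that $B_N$ converges to an invertible matrix. The curve is spanning for every $N$, but by (9) it tends to a straight segment on $[0,1]$.

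Fix a depth $M\ge1$. Let $\Theta$ be a compact set, with non-empty interior, of FDM parameters $\theta=(v_j,p_j,\rho_j)_{j\le M}$, where $v_j\ne0$ and $\rho_j>0$. Define

$$\operatorname{err}_N(\theta,\tilde\theta)^2=\frac1N\sum_{i=1}^N\big|\psi_\theta(\xi^N(t_i))-\psi_{\tilde\theta}(\xi^N(t_i))\big|^2,$$

$$\operatorname{cond}_N=\sup_{\theta\ne\tilde\theta\in\Theta}\frac{|\theta-\tilde\theta|}{\operatorname{err}_N(\theta,\tilde\theta)}.$$

If two networks in $\Theta$ fit the same data with root-mean-square error $\varepsilon$, their parameters differ by at most $2\varepsilon\operatorname{cond}_N$. This holds whether or not the data come from a model.

We also consider the curve $\phi^N=(\phi^N_0,\dots,\phi^N_{n-1})^\top$ formed by the divided differences of the same modes:

$$\phi_k^N(t)=\sum_{m=1}^{k+1}\frac{\cos\omega_mt}{\prod_{l\le k+1,\ l\ne m}(\omega_m-\omega_l)}.\tag{11}$$

**Proposition 7.** *There are constants $c_1,c_2>0$, independent of $N$, such that for all large $N$*

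$$c_1N^{n-1}\le\operatorname{cond}_N\le c_2N^{n-1}.$$

*For every interior point $\theta$ of $\Theta$ there are $\tilde\theta_N\in\Theta$, bounded away from $\theta$, with $\operatorname{err}_N(\theta,\tilde\theta_N)=O(N^{1-n})$. If the latent curve $\xi^N$ is replaced by $\phi^N$, then $\operatorname{cond}_N$ stays bounded as $N\to\infty$.*

*Proof.* See Appendix C. ∎

The curves $\xi^N$ and $\phi^N$ differ by an invertible affine map, but $\phi^N$ does not straighten as $N$ grows. The whole factor $N^{n-1}$ is thus due to quasi-linearity.

## VII. Conclusion

One untimed arc determines a Gaussian network of arbitrary depth and width exactly when its latent curve spans the space. Neither the straight segment of FDM nor the Laplacian embedding with $n+1$ copies has this property. Using $2n$ copies restores uniqueness at a condition number of order $N^{n-1}$, and divided differences of the eigenvectors remove this growth.

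The results have three limits. The uniqueness statements concern demonstrations generated exactly by a model. Proposition 7 assumes timed samples, one unit per layer and a fixed depth, and its constants are not explicit. Finally, we do not show that the greedy FDM algorithm finds the unique network. Bounding the constants in terms of the depth, and recovering the layers efficiently, remain open.

## Appendix A

**Proof of Lemma 2**

We use induction on $j$. We first show that, for every $p\in\mathbb R^n$,

$$|\xi_{j-1}-p|^2\notin\mathbb C+\operatorname{span}_{\mathbb C}Q_{j-1}.\tag{12}$$

For $j=1$, the right side consists of affine functions of $t$. An affine function that is non-negative on $\mathbb R$ is constant, so a failure of (12) would place $\xi$ on a sphere.

For $j\ge2$, the right side is contained in $F_{j-2}$. By part (a) at level $j-1$, a failure of (12) would give $\xi_{j-1}\in F_{j-2}^n$. This is impossible, because $\xi_{j-1}-\xi_{j-2}$ is non-zero and is a sum of terms of positive degree.

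By completing the square, any convex combination of elements of $S_j$ has the form $-\rho|\xi_{j-1}-p|^2+\text{const}$ with $\rho>0$. By (12), the convex hull of the image of $S_j$ in $(Q_j/Q_{j-1})\otimes_{\mathbb Q}\mathbb R$ misses the origin. The linear forms that are positive on this image therefore form a non-empty open set.

Each of the countably many non-zero elements of $Q_j/Q_{j-1}$ is annihilated only by a hyperplane of forms. Choosing a form in the open set and outside these hyperplanes gives $\deg$. By Lemma 1, $R_j$ is the direct sum of the spaces $F_{j-1}e^f$, one for each coset. This is the required grading.

(a) Every coset has a real representative, so the homogeneous components of a real element are real. Suppose that $z\notin F_{j-1}^n$. Then its highest or its lowest non-zero component $z^{(a)}$ has degree $a\ne0$. The component of $|z|^2$ of degree $2a$ is $|z^{(a)}|^2$. This is a sum of squares of real germs, not all zero, so it is non-zero. Hence $|z|^2\notin F_{j-1}$.

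(b) By (3), $\xi_j$ is $\xi_{j-1}$ plus terms of positive degree. For any polynomial $P$, the degree-zero part of $P(\xi_j)$ is therefore $P(\xi_{j-1})$. ∎

## Appendix B

**Proof of Lemma 4**

Write $\partial=d/dt$. By (4) and induction, $\delta$ maps each $F_j$ into itself. Both $\delta$ and $\partial$ then preserve the grading of each $R_j$. Their commutator is a derivation with

$$[\delta,\partial]\,t=0,\qquad [\delta,\partial]\,e^f=e^f\,[\delta,\partial]f,$$

so it vanishes on each $F_j$, again by induction.

The degree-zero part of $\delta\xi_j\wedge\xi_j'$ is $\delta\xi_{j-1}\wedge\xi_{j-1}'$. Descending from $j=M$, we obtain $\delta\xi_j\wedge\xi_j'=0$ for all $j$.

Fix $j\ge1$ and put $x=\xi_{j-1}$. This curve is not constant, so we may assume $x_1'\ne0$. There is $\kappa\in F_{j-1}$ with $\delta x=\kappa x'$. The derivation $D=\delta-\kappa\partial$ satisfies

$$Dx=0,\qquad Dx'=(\kappa x')'-\kappa x''=\kappa'x',\qquad D(x'/x_1')=0.$$

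Each $f\in S_j$ is a polynomial in $x$, and $f'/x_1'$ is a polynomial in $x$ and $x'/x_1'$. Hence

$$Df=0,\qquad D(f'/x_1')=0,\qquad D(e^f)=c(f)e^f.\tag{13}$$

Put $w=D\xi_j=\sum_{f\in S_j}c(f)u_fe^f$. Then $w\wedge\xi_j'=0$. By Lemma 1, it suffices to prove that $w=0$.

Consider the holomorphic map of two variables

$$Y(t,\tau)=x(t)+\sum_{f\in S_j}e^{c(f)\tau}u_f\,e^{f(t)}.$$

Collecting terms gives a finite expansion

$$\frac{Y_\tau\wedge Y_t}{x_1'}=\sum_{a\in\mathbb Q}e^{a\tau}\,T_a(t).$$

Here $T_a$ is a sum of terms $c(f)e^f\,u_f\wedge(x'/x_1')$ with $c(f)=a$, and of terms $c(f)(h'/x_1')e^{f+h}\,u_f\wedge u_h$ with $c(f)+c(h)=a$. By (13), $DT_a=aT_a$.

At $\tau=0$ we have $\sum_aT_a=(w\wedge\xi_j')/x_1'=0$. Eigenvectors of $D$ for distinct eigenvalues are linearly independent over $\mathbb C$, so every $T_a$ vanishes. Thus $Y$ has rank at most one everywhere.

Suppose that $w\ne0$. Choose $t_*$ with $w(t_*)\ne0$ and $\xi_j'(t_*)\ne0$. By the constant rank theorem, $Y$ maps a neighbourhood of $(t_*,0)$ onto a smooth complex curve. This curve is locally parametrised both by $t\mapsto\xi_j(t)$ and by $\tau\mapsto Y(t_*,\tau)$.

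The numbers $c(f)$ are rational, so the second parametrisation is a Laurent polynomial in $e^{\tau/q}$ for some integer $q$. Its image lies on an algebraic curve. By analyticity so does $\xi_j$, contradicting Lemma 3. ∎

## Appendix C

**Proof of Proposition 7**

*1) A common form for the latent curves.* Subtracting $b_N$ from the curve and from all centres changes neither the errors nor the parameter distances. The shifted parameters stay in a fixed compact set, so we may take $b_N=0$.

By (9) and the mean value theorem for divided differences, $\phi^N$ converges uniformly on $[0,1]$ to the curve $\phi$ with

$$\phi_k(t)=\operatorname{Re}\Big(\frac{(it)^k}{k!}\,e^{i\pi t/2}\Big).$$

Newton's interpolation formula gives $(\cos\omega_mt)_{m\le n}=T_N\phi^N$. The matrix $T_N$ converges to the matrix whose first column consists of ones and whose other columns vanish. Its inverse is given by (11). All frequency gaps have exact order $1/N$ by (9), so $\|T_N^{-1}\|$ has exact order $N^{n-1}$.

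Both latent curves therefore have the form $C_N\phi^N$, with $C_N$ invertible and $C_N\to C\ne0$. In the first case $C_N=B_NT_N$, and in the second $C_N$ is the identity. It suffices to show that $\operatorname{cond}_N$ has exact order $\|C_N^{-1}\|$.

*2) Coordinates that survive the limit.* Let $\Sigma$ be the open set of parameters $\sigma=(u_j,\rho_j,a_j,(\beta_{jl})_{l<j})_{j\le M}$ with $u_j\in\mathbb R^n\setminus\{0\}$, $\rho_j>0$, $a_j\in\mathbb R^n$ and $\beta_{jl}\in\mathbb R$. Starting from $z_0=C_N\phi^N$, define

$$f_j=-\rho_j|z_{j-1}|^2+a_j\cdot\phi^N+\sum_{l<j}\beta_{jl}E_l,\qquad E_j=e^{f_j},\qquad z_j=z_{j-1}+u_jE_j.\tag{14}$$

Put $Z_N(\sigma)=z_M$, and define $Z_\infty$ in the same way from $C$ and $\phi$. Expanding the squares in (1) shows that the demonstration of $\theta$ is $Z_N(\sigma)$, where

$$u_j=v_je^{-\rho_j|p_j|^2},\qquad a_j=2\rho_jC_N^\top p_j,\qquad \beta_{jl}=2\rho_j\,p_j\cdot u_l.\tag{15}$$

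As $\theta$ and $N$ vary, these $\sigma$ remain in a compact set $\Sigma_0\subset\Sigma$. In Steps 3–5 we take $N=\infty$.

*3) Independence.* In this appendix, put $F_0=\mathbb C(t,e^{i\pi t/2})$ and $F_j=F_{j-1}(E_j)$. We claim that $E_j$ is transcendental over $F_{j-1}$.

The coefficient of $e^{i\pi t}$ in $|C\phi|^2$ is a non-zero polynomial. Indeed, if $C_{(k)}$ is the last non-zero column of $C$, with columns indexed from $0$, its leading coefficient is $(-1)^k|C_{(k)}|^2/(4\,k!^2)$. Hence $f_1$ is not affine in $t$.

For $j\ge2$, $f_j$ is a polynomial of degree exactly two in $E_{j-1}$ over $F_{j-2}$. By induction it lies outside $F_{j-2}$, which contains $t,f_1,\dots,f_{j-1}$. In either case $i\pi t/2,f_1,\dots,f_j$ are linearly independent over $\mathbb Q$ modulo constants. By Ax's theorem, $F_j$ has transcendence degree $j+2$, which proves the claim.

The same observations show that, for each $j$, the functions

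$$1,\quad |z_{j-1}|^2,\quad \phi_0,\dots,\phi_{n-1},\quad E_1,\dots,E_{j-1}\tag{16}$$

are linearly independent.

*4) $Z_\infty$ is injective.* Suppose that $z_M=\tilde z_M$. Put

$$Q=\mathbb C+\operatorname{span}_{\mathbb Q}(i\pi t/2,f_1,\dots,f_M)\subset F_{M-1}.$$

Suppose that some $\tilde f_k\notin Q$, and take $k$ least. The compositum $F_M\tilde F_{k-1}$ is then algebraic over $F_M$. By Ax's theorem, $\tilde E_k$ is transcendental over it. If $k<M$, the next exponent $\tilde f_{k+1}$ is quadratic in $\tilde E_k$. It therefore lies outside this compositum, which contains $Q$ and $\tilde f_k$, and Ax's theorem applies again. Continuing in this way, $\tilde E_M$ is transcendental over $F_M\tilde F_{M-1}$. This contradicts $\tilde u_M\tilde E_M=z_M-\tilde z_{M-1}$.

Thus every $\tilde f_k$ lies in $Q\subset F_{M-1}$. The quadratic relations (14) show successively that $\tilde E_1,\dots,\tilde E_{M-1}$ are algebraic over $F_{M-1}$. Also $\tilde E_M=hE_M^q$, with $q\in\mathbb Q$ and $h$ algebraic over $F_{M-1}$. We obtain

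$$z_{M-1}+u_ME_M=\tilde z_{M-1}+\tilde u_M\,hE_M^q.$$

Distinct rational powers of $E_M$ are linearly independent over the elements algebraic over $F_{M-1}$. Hence $q=1$ and $z_{M-1}=\tilde z_{M-1}$.

By induction $z_j=\tilde z_j$ for all $j$, so each $f_j-\tilde f_j$ is constant. Applying (16) for $j=1,2,\dots,M$ in turn shows that the coefficients in (14) agree. Then $f_j=\tilde f_j$ and $u_j=\tilde u_j$.

*5) The differential of $Z_\infty$ is injective.* Let a dot denote the derivative in a fixed parameter direction, and suppose that $\dot z_M=0$. We have

$$\dot z_j=\dot z_{j-1}+(\dot u_j+u_j\dot f_j)E_j,$$

where $\dot z_{j-1}\in F_{j-1}^n$ and $\dot f_j\in F_{j-1}$. By Step 3 and descending induction, $\dot z_j=0$ and $\dot u_j+u_j\dot f_j=0$ for all $j$. Each $\dot f_j$ is therefore constant. Applying (16) for $j=1,2,\dots,M$ in turn shows that $\dot\rho_j$, $\dot a_j$, $\dot\beta_{jl}$ and $\dot f_j$ vanish, and hence so does $\dot u_j$.

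*6) The upper bound.* Let $\|\cdot\|_N$ denote the root-mean-square norm at the points $t_i$. We claim that there is $c>0$ such that, for all large $N$,

$$\|Z_N(\sigma)-Z_N(\tilde\sigma)\|_N\ge c\,|\sigma-\tilde\sigma|\qquad(\sigma,\tilde\sigma\in\Sigma_0).\tag{17}$$

Otherwise there are $N\to\infty$ and $\sigma_N\ne\tilde\sigma_N$ for which the ratio of the left side to $|\sigma_N-\tilde\sigma_N|$ tends to zero. Pass to a subsequence along which $\sigma_N$, $\tilde\sigma_N$ and the unit vector joining them converge.

The maps $Z_N$ and their parameter derivatives converge uniformly on compact subsets of $\Sigma\times[0,1]$, and $\|\cdot\|_N^2$ is a Riemann sum. If the two parameter limits differ, they have the same image under $Z_\infty$, contradicting Step 4. If they agree, the limiting unit vector lies in the kernel of the differential, contradicting Step 5. This proves (17).

By (15),

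$$p_j=C_N^{-\top}\frac{a_j}{2\rho_j},\qquad v_j=u_je^{\rho_j|p_j|^2}.$$

The parameters range over compact sets and $\|C_N^{-1}\|$ is bounded below. Thus $|\theta-\tilde\theta|$ is at most a constant times $\|C_N^{-1}\|\,|\sigma-\tilde\sigma|$. Together with (17), this gives $\operatorname{cond}_N=O(\|C_N^{-1}\|)$.

*7) The lower bound.* Let $\theta$ be interior, and choose a unit vector $w_N$ with $|C_N^\top w_N|=1/\|C_N^{-1}\|$. Replace $p_1$ by $p_1+\varepsilon w_N$, and rescale $v_1$ so that $u_1$ is unchanged. For a small fixed $\varepsilon>0$, the resulting $\tilde\theta_N$ lies in $\Theta$, and $|\theta-\tilde\theta_N|\ge\varepsilon$.

In (15), only $a_1$ has changed, by a vector of length $2\rho_1\varepsilon/\|C_N^{-1}\|$. The parameter derivatives of $Z_N$ are uniformly bounded on compact sets, so

$$\operatorname{err}_N(\theta,\tilde\theta_N)=O\big(1/\|C_N^{-1}\|\big).$$

This proves the lower bound and the statement about $\tilde\theta_N$. ∎
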